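# How Much Correlation Can the Gaussian Law for MMSE MIMO Receivers Tolerate? A Sharp $N^{1/3}$ Threshold at Fixed SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outage probability of a linear MMSE receiver on a large Kronecker-correlated Rayleigh channel is usually computed from a Gaussian law. We determine how far this law extends when the SNR per stream is bounded and the correlation matrices are arbitrary. The answer depends on an explicit number $\kappa$, which counts the partially resolved eigenmodes. If $\kappa\to\infty$, the Gaussian law gives the rate at every fixed outage level to within $o(1)$ nats. If $\kappa$ stays bounded, the lower tail of the mutual information is lighter than every Gaussian tail. So when the predicted variance stays away from zero, the Gaussian outage formula is asymptotically correct if and only if $\kappa\to\infty$. At fixed SNR with $N$ receive antennas, $\kappa\to\infty$ whenever the predicted rate grows faster than $N^{1/3}$. This threshold is sharp. At every constant multiple of $N^{1/3}$, we construct channels on which the MMSE mutual information has a non-Gaussian limit, while that of the optimal receiver is asymptotically normal.

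## I. Introduction

A designer who replaces optimal decoding by linear equalization can make up the loss with more antennas. To decide how many, one needs the distribution of the mutual information after the equalizer. Moustakas, Kumar and Caire [1] used the replica method to obtain a Gaussian approximation for it on Kronecker-correlated channels. They state no conditions on the correlation matrices.

Such conditions matter in practice. As an array grows, the number of resolvable paths need not keep pace with it. The correlation matrices then develop large eigenvalues, and it is no longer clear that more antennas bring the distribution closer to a Gaussian.

In this paper we find the boundary of the approximation at bounded SNR per stream. Theorem 1 proves it, with an $o(1)$ error in the rate, whenever an explicit number $\kappa$ diverges. Theorem 2 shows that for bounded $\kappa$, no Gaussian with non-vanishing variance and a bounded correction to the predicted mean can be accurate. Theorem 3 turns this into a sharp worst-case threshold at fixed SNR: a predicted rate much larger than $N^{1/3}$ always suffices, and no constant multiple of $N^{1/3}$ does.

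The closest earlier work is the following. Gaussianity of the MMSE mutual information without correlation is treated in [2], [3]. Artigue and Loubaton [4] proved the expansion of its mean for correlation matrices of bounded norm. Gaussian limits for the optimal receiver [5] and for linear spectral statistics of separable models [6], [7] also assume bounded norms. The mesoscopic theorem in [8] concerns one-sided covariance, in the bulk and at a soft edge. Here the statistic is nonlinear and depends on eigenvectors, both spectra are unrestricted, and the relevant scale can approach the eigenvalue spacing at a hard edge.

We use Gaussian integration by parts as in [5], together with Stein's characterization of the normal law. The role of $\kappa$ resembles that of the sum of tunnel probabilities in a chaotic cavity [9].

## II. System model

The $N\times M$ channel, normalized to unit noise and input variance, is
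$$H=R^{1/2}XT^{1/2},$$
where $X$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Here $T$ is the transmit correlation matrix, and $R$ is the receive correlation matrix multiplied by $\rho/M$, with $\rho$ the SNR. We consider sequences of channels satisfying one assumption.

**(A)** Both correlation matrices are positive semidefinite with unit diagonal, and $0<\operatorname{Tr}R=\rho N/M\le s_0$ for a constant $s_0$.

Scalars stand for multiples of the identity. With $G=(1+H^*H)^{-1}$, the SINR of stream $k$ is $\gamma_k=1/G_{kk}-1$. With coding across the antennas,
$$I_N=\sum_{k=1}^M\log(1+\gamma_k),\qquad P_{\rm out}(x)=\mathbb P(I_N\le x).$$

Let $(t,r)$ be the unique positive solution [5, Prop. 1] of
$$t=\operatorname{Tr}R(1+rR)^{-1},\qquad r=\operatorname{Tr}T(1+tT)^{-1}.\tag{1}$$
Put $a=(1+tT)^{-1}$, $b=1-a$ and $c=ab$. Define $\tilde a,\tilde b,\tilde c$ in the same way from $rR$. Then $d:=tr=\operatorname{Tr}b=\operatorname{Tr}\tilde b$. Our main parameter is
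$$\kappa=\kappa_T+\kappa_R,\qquad \kappa_T=\operatorname{Tr}c,\quad \kappa_R=\operatorname{Tr}\tilde c .$$
Very strong and very weak modes contribute little to it, and $\kappa\le 2d$. We also need
$$\nu=\frac{\operatorname{Tr}b^2}{d}=1-\frac{\kappa_T}{d},\qquad \tilde\nu=1-\frac{\kappa_R}{d},\qquad \Delta=d(1-\nu\tilde\nu)=\kappa-\frac{\kappa_T\kappa_R}{d}\in\Big[\frac\kappa2,\kappa\Big].$$
The product $\nu\tilde\nu$ is the quantity $M_{t2}M_{r2}$ of [1].

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbols $O_P$ and $o_P$ denote orders in probability, and $\Phi$ is the standard normal distribution function.

## III. Methodology

Section III-A states the results, and the next three subsections prove them. The proof of one central limit theorem for linear statistics is left to the Appendix.

### A. Range of asymptotic Gaussianity

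For Hermitian $B$, set
$$h=\frac{\operatorname{Tr}Bc}{\Delta},\quad p=c^{1/2}Bc^{1/2}+\tilde\nu hb^2,\quad q=-h\tilde b^2,\quad A_1=\operatorname{Tr}bp,\quad A_2=\operatorname{Tr}\tilde bq,$$
$$V(B)=\frac{\tilde\nu\operatorname{Tr}p^2+\nu\operatorname{Tr}q^2+2A_1A_2/d}{\Delta}+\frac{(\tilde\nu A_1+\nu A_2)^2}{\Delta^2}.\tag{2}$$
This is the replica covariance of [1], differentiated in the direction $B$ in each of its two input covariances. With $B_0=\operatorname{diag}(1/a_{kk})$, the predicted rate, its correction and the predicted variance are
$$\bar I=-\sum_k\log a_{kk},\qquad \mu=\frac{\tilde\nu}{2\Delta}\sum_k\frac{c_{kk}^2}{a_{kk}^2},\qquad \sigma^2=V(B_0).$$
The correction $\mu$ agrees with [4, Thm. 1].

The large terms in (2) cancel. Let $\varepsilon_B=\kappa^{-1}\max_{0\le j\le2}|\operatorname{Tr}Bb^jc|$. We have $\nu,\tilde\nu=1+O(\kappa/d)$, and $\operatorname{Tr}b^j,\operatorname{Tr}\tilde b^j=d+O(\kappa)$ for $1\le j\le4$. Hence $A_1$ and $-A_2$ both equal $dh+O(\kappa\varepsilon_B)$, and substitution gives
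$$V(B)=\frac{\tilde\nu}{\Delta}\operatorname{Tr}(BcBc)+O(\varepsilon_B^2).\tag{3}$$
Under (A), Jensen's inequality gives $a_{kk}\ge1/(1+t)\ge1/(1+s_0)$. So $\|B_0\|$, $\mu$ and $\sigma$ are bounded.

**Theorem 1.** *Assume (A) and $\kappa\to\infty$. For every real $\omega$,*
$$\mathbb E\,e^{i\omega(I_N-\bar I-\mu)}-e^{-\sigma^2\omega^2/2}\to0 .$$
*In particular, the rate with a fixed outage probability $\epsilon\in(0,1)$ is $\bar I+\mu+\sigma\Phi^{-1}(\epsilon)+o(1)$.*

**Theorem 2.** *Assume (A) and $\kappa\le\kappa_0$. There are $c_0,x_1>0$, depending only on $\kappa_0$ and $s_0$, such that*
$$P_{\rm out}(\bar I-x)\le\exp(-c_0x^2\log x)\qquad\text{for all }x\ge x_1 .$$

**Corollary.** *Assume (A) and $\liminf\sigma>0$. Then*
$$\sup_x\Big|P_{\rm out}(x)-\Phi\Big(\frac{x-\bar I-\mu}{\sigma}\Big)\Big|\to0\tag{4}$$
*if and only if $\kappa\to\infty$. If $\kappa\not\to\infty$, then (4) also fails with any other bounded $\mu$ and any other $\sigma$ bounded away from zero.*

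*Proof.* Sufficiency follows from Theorem 1. Along a subsequence with bounded $\kappa$, compare the two terms of (4) at $\bar I-x$ for a large fixed $x$. The Gaussian term is at least $e^{-Cx^2}$, which is more than twice the bound of Theorem 2. ∎

**Theorem 3.** *Fix $\rho>0$.*

*(i) Under (A), $\kappa^2\ge 4\bar I^3/\big((1+s_0)^3\rho N\big)$. Hence Theorem 1 applies whenever $\bar I/N^{1/3}\to\infty$.*

*(ii) Let $M=N$, and let both correlation matrices equal $(N/m)\Pi$, where $\Pi$ projects onto $m$ discrete Fourier vectors. Suppose $m^3/(\rho N)\to\zeta\in(0,\infty)$. Then (A) holds, $\bar I\sim(\zeta\rho N)^{1/3}$, and*
$$m-I_N\ \Rightarrow\ S_\zeta=\sum_j\frac{4\zeta}{4\zeta+x_j},$$
*where $\{x_j\}$ is the Bessel point process of index $0$. No centering and scaling of $I_N$ has a nondegenerate Gaussian limit. In contrast, $\log\det(1+H^*H)$ is asymptotically normal after centering and scaling.*

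### B. Joint fluctuations of the SINRs

Write $Y_B=\operatorname{Tr}B(G-a)$. The following result is proved in the Appendix and does not need (A).

**Proposition.** *Let $T,R$ be any nonzero positive semidefinite matrices with $\kappa\to\infty$, and let $B$ be Hermitian with bounded norm. Then $\mathbb Ee^{i\omega Y_B}-e^{-V(B)\omega^2/2}\to0$ for every real $\omega$.*

Since this holds for every sequence of matrices $B$, it holds uniformly over any bounded set of them. We use this uniformity to control the nonlinear part of $I_N$.

*Proof of Theorem 1.* Put $\delta_k=G_{kk}/a_{kk}-1$, so that
$$I_N=\bar I-\sum_k\log(1+\delta_k),\qquad \sum_k\delta_k=Y_{B_0}.\tag{5}$$
It suffices to show that
$$\max_k|\delta_k|=o_P(1),\qquad \sum_k\delta_k^2=2\mu+o_P(1),\tag{6}$$
for then $I_N=\bar I+\mu-Y_{B_0}+o_P(1)$.

Fix $j\in\{1,2\}$. Let the $\epsilon_k$ be independent of each other and of $H$, each a sum of $j$ independent random signs. Take $B=\operatorname{diag}(\epsilon_k/a_{kk})$. Each $\operatorname{Tr}Bb^ic$ has mean zero and variance $O(\kappa)$. Moreover,
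$$\operatorname{Tr}(BcBc)=\sum_{k,l}\frac{\epsilon_k\epsilon_l|c_{kl}|^2}{a_{kk}a_{ll}}$$
has mean $j\sum_kc_{kk}^2/a_{kk}^2$ and variance $O(\sum_{k,l}|c_{kl}|^4)=O(\kappa)$. By (3), $V(B)=2j\mu+o_P(1)$.

Now compute $\mathbb Ee^{i\omega Y_B}$ in two ways, averaging first over the signs or first over $H$. This gives
$$\mathbb E\prod_k\cos^j(\omega\delta_k)=e^{-j\mu\omega^2}+o(1),\qquad j=1,2.$$
Therefore $\prod_k\cos(\omega\delta_k)-e^{-\mu\omega^2}\to0$ in $L^2$ for every $\omega$.

Put all the channels on one probability space. Every subsequence has a further subsequence along which $\mu$ converges and, almost surely, this difference tends to zero for almost every $\omega$. The products are characteristic functions and their limit is one too, so the convergence is locally uniform.

The limit has no zeros, whereas the product vanishes at $\pi/(2\max_k|\delta_k|)$. Hence $\max_k|\delta_k|\to0$. Taking logarithms gives the second part of (6). ∎

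### C. Outage probability for bounded $\kappa$

We first record a complex version of an estimate of Szarek [10]. Let $\lambda_1\le\dots\le\lambda_\ell$ be the squared singular values of a standard complex Gaussian $\ell\times\ell$ matrix. Then
$$\mathbb P(\lambda_j\le x)\le(C\ell x/j^2)^{j^2}.\tag{7}$$
To see this, use the joint density, which is proportional to $\prod_{i<l}(\lambda_i-\lambda_l)^2\prod_ie^{-\lambda_i}$. Bound differences among the $j$ smallest eigenvalues by $x$. Bound the difference between one of these and one of the others by the larger eigenvalue. With the Laguerre integral $Z_{\ell,\alpha}=\ell!\prod_{0\le i<\ell}i!\,(i+\alpha)!$, the probability is at most
$$\binom\ell j x^{j^2}\frac{Z_{\ell-j,2j}}{Z_{\ell,0}}\le\frac{(2\ell x)^{j^2}}{\prod_{0\le i<2j}i!}.$$
Stirling's formula gives (7).

*Proof of Theorem 2.* Constants may depend on $\kappa_0$. By (5), $I_N\ge\bar I-Y_{B_0}$. So it suffices to prove, for $\|B\|\le1$ and all large integers $k$, that
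$$\mathbb P(|Y_B|>Ck)\le e^{-c_1k^2\log k}\tag{8}$$
with a constant $c_1>0$.

*Step 1: exchange the inputs and outputs of the strong modes.* Work in the eigenbases of $T$ and $R$, with decreasing eigenvalues. Call a mode strong if its eigenvalue of $b$ or $\tilde b$ exceeds $1/2$. Since $|b-\mathbf 1\{b>1/2\}|\le2c$, the numbers of strong transmit and receive modes are within $2\kappa_T$ and $2\kappa_R$ of $d$.

Let $\ell$ be the smaller of these two numbers, and let $E$ project onto the first $\ell$ transmit modes. Then $\|b-E\|_1\le4\kappa$. If $\ell\ge1$, both $\ell/d$ and $d/\ell$ are bounded.

Split $H$, $X$, $T$ and $R$ into blocks, the first of size $\ell\times\ell$. The matrix $G$ is the input block of the orthogonal projection onto the graph $\{(x,y):y=Hx\}$. The same subspace is the graph of the map $(y_1,x_2)\mapsto(x_1,y_2)$ with matrix
$$A=\begin{pmatrix}H_{11}^{-1}&-H_{11}^{-1}H_{12}\\H_{21}H_{11}^{-1}&H_{22}-H_{21}H_{11}^{-1}H_{12}\end{pmatrix}.$$
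If $\ell=0$, then $A=H_{22}$.

Suppose $A'-A$ has rank $O(k)$. The projections onto the two graphs then differ by $O(k)$ in trace norm. By the singular value decomposition, the projection onto the graph of $A'$ is within $3\|A'\|_F^2$ of $\left(\begin{smallmatrix}1&A'^*\\A'&0\end{smallmatrix}\right)$ in trace norm. Restricting to the coordinates $(x_1,x_2)$ gives
$$|Y_B|\le Ck+3\|A'\|_F^2+2|\operatorname{Tr}B_{21}A'_{12}|.\tag{9}$$

*Step 2: choose $A'$.* Consider the four diagonal weights $(tT_1)^{-1}$, $(rR_1)^{-1}$, $tT_2$ and $rR_2$. At most $2\kappa$ strong modes lie in the second blocks. Every other entry of a weight is at most four times the corresponding entry of $c$ or $\tilde c$.

Set the exceptional entries to zero, and then the $k$ largest remaining entries of each weight. Each weight now has trace at most $4\kappa$ and norm at most $4\kappa/k$.

Next write $X_{11}^{-1}=\sqrt\ell\,U_1\Sigma U_2$, where $U_1,U_2$ are Haar unitaries, the three factors are independent, and $\Sigma_{jj}=(\ell\lambda_j)^{-1/2}$. Set the first $k$ entries of $\Sigma$ to zero. These deletions define $A'$, and $A'-A$ has rank $O(k)$.

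Put $L=k^{1/8}$. By (7), outside an event of probability $e^{-c_2k^2\log k}$ we have $\Sigma_{jj}\le L/j$ for all $j>k$. Condition on such a $\Sigma$. Then $\|\Sigma\|\le L/k$ and $\|\Sigma\|_F\le L/\sqrt k$.

*Step 3: moments of order $k^2$.* Apart from the term $H_{22}$, each block of $A'$ is a bounded multiple of
$$\alpha_1^{1/2}\Gamma_1\Sigma\Gamma_2\alpha_2^{1/2}.$$
Here $\alpha_1,\alpha_2$ are truncated weights. The matrices $\Gamma_1,\Gamma_2$ are independent, and each is either standard Gaussian or $\sqrt\ell$ times a Haar unitary.

The conditional mean of a square Gaussian matrix, given its polar factor $U$, is $\theta_\ell\sqrt\ell\,U$ with $\inf_\ell\theta_\ell>0$. By Jensen's inequality, as in [11], we may therefore take both $\Gamma_i$ Gaussian when bounding moments of seminorms, at the cost of a constant factor.

For fixed matrices $F,F'$, Gaussian concentration gives
$$\big\|\,\|F\Gamma F'\|_F\big\|_{L^{k^2}}\le\|F\|_F\|F'\|_F+Ck\|F\|\|F'\|.$$
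So $\|\Sigma\Gamma_2\alpha_2^{1/2}\|_F$ has $L^{k^2}$ norm at most $CL/\sqrt k$. A second application bounds the Frobenius norm of the whole block by $CL$ in $L^{k^2}$. The truncated $H_{22}$ has the form $d^{-1/2}\alpha_1^{1/2}\Gamma\alpha_2^{1/2}$ and contributes at most $C\kappa/\sqrt d\le C$.

Given $\Gamma_2$, the trace in (9) is Gaussian with standard deviation at most $Ck^{-1/2}\|\Sigma\Gamma_2\alpha_2^{1/2}\|_F$. Its $L^{k^2}$ norm is therefore also at most $CL$.

By Markov's inequality, $\|A'\|_F$ and the modulus of this trace are both at most $\sqrt k$, except with probability $2(CL/\sqrt k)^{k^2}$. Together with (9), this proves (8). ∎

### D. The threshold and a comparison with the optimal receiver

*Proof of Theorem 3.* (i) Since $b^2=c\cdot tT$, the Cauchy–Schwarz inequality gives $d^2\le\kappa_T\,t\operatorname{Tr}T$. Likewise $d^2\le\kappa_R\,r\operatorname{Tr}R$. Multiplying these,
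$$\kappa^2\ge4\kappa_T\kappa_R\ge\frac{4d^3}{\rho N}.$$
Also $\bar I\le\sum_kb_{kk}/a_{kk}\le(1+s_0)d$, which gives the claim.

(ii) The diagonal entries of $\Pi$ equal $m/N$, so (A) holds. Equation (1) gives $b=\tilde b=\beta\Pi$ with $(1-\beta)^2=\beta m/(\rho N)$. Thus $\beta\to1$ and $\bar I=-N\log(1-\beta m/N)\sim m$.

The nonzero eigenvalues of $H^*H$ are $\rho N\lambda_j/m^2$, where the $\lambda_j$ are the squared singular values of a standard complex Gaussian $m\times m$ matrix. Put $\zeta_N=m^3/(\rho N)$ and
$$S^{(m)}(z)=\sum_j(1+m\lambda_j/z)^{-1}.$$
Since $0\preceq1-G\preceq\Pi$, we have $0\le 1-G_{kk}\le m/N$. Hence
$$I_N=\operatorname{Tr}(1-G)+O(m^2/N)=m-S^{(m)}(\zeta_N)+o(1).$$

The points $4m\lambda_j$ converge in law, on bounded sets, to the determinantal process with the Bessel kernel $\mathcal K$ of index $0$ [12]. To control the large points, apply identity (13) of the Appendix to the $m\times m$ channel with $T=1$ and $R=m/z$. It gives $\mathbb ES^{(m)}(z)^2\le z$.

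The terms with $m\lambda_j>L$ contribute at most $(2\zeta_N/L)S^{(m)}(L)$ to $S^{(m)}(\zeta_N)$. This has mean at most $2\zeta_N/\sqrt L$. So $S^{(m)}(\zeta_N)\Rightarrow S_\zeta$, and $\mathbb ES_\zeta^2\le\zeta$.

With $f(x)=4\zeta/(4\zeta+x)$, the variance formula for determinantal processes gives
$$\operatorname{Var}S_\zeta\ge\tfrac12\iint(f(x)-f(y))^2\,\mathcal K(x,y)^2\,dx\,dy>0 .$$
A nonnegative, nonconstant variable is not Gaussian. By convergence of types, no other normalization gives a nondegenerate Gaussian limit.

For the optimal receiver,
$$\log\det(1+H^*H)=m\log\frac{\rho N}{m^2}+\sum_j\log\lambda_j+\int_0^{\zeta_N}S^{(m)}(z)\frac{dz}z .$$
The last term is nonnegative with mean at most $2\sqrt{\zeta_N}$. By Gram–Schmidt, the middle term is a sum of logarithms of independent Gamma variables with shapes $1,\dots,m$. Its variance is asymptotic to $\log m$, and Lyapunov's theorem applies. ∎

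This example describes two uniform arrays that each resolve $m$ directions of equal power. For it, (2) gives
$$\sigma^2=\frac{\beta^2}{(1+\beta)^4(1-\beta m/N)^2}.$$
So throughout the range $N^{1/3}\ll m\ll N$, the MMSE mutual information is asymptotically Gaussian with variance $1/16$, whatever the fixed SNR. At $m\asymp N^{1/3}$ the fluctuations are still of order one, but their law changes.

## IV. Conclusions

At bounded SNR per stream, the Gaussian outage formula for the MMSE receiver holds far beyond correlation matrices of bounded norm. When its variance stays away from zero, it is asymptotically correct exactly when $\kappa\to\infty$. This number comes from the same fixed point as the formula itself, so a designer can check it at no extra cost. At fixed SNR the worst-case threshold is a rate of order $N^{1/3}$, and Gaussian behavior of the optimal receiver is no guarantee for the linear one.

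Theorem 1 concerns convergence in law and gives no rate of convergence. When $\sigma\to0$, it says only that $I_N-\bar I-\mu\to0$ in probability. We do not determine the shape of the fluctuations on that smaller scale.

## Appendix

We prove the Proposition. By continuity we may take $T$ and $R$ positive definite, and by scaling $\|B\|\le1$. Every statement has a mirror image under $H\leftrightarrow H^*$, $T\leftrightarrow R$.

### A. Integration by parts

Let $\tilde G=(1+HH^*)^{-1}$, $K=HG$ and $n=\operatorname{Tr}(1-G)=\operatorname{Tr}(1-\tilde G)$. Define
$$\mathcal G=\begin{pmatrix}1&H^*\\-H&1\end{pmatrix}^{-1}=\begin{pmatrix}G&-K^*\\K&\tilde G\end{pmatrix}.$$
Then $\mathcal G\mathcal G^*=\mathcal G^*\mathcal G=\operatorname{diag}(G,\tilde G)$. Matrices on the transmit or receive space are placed in the upper or lower diagonal block and extended by zero. Put
$$\hat t=\operatorname{Tr}R\tilde G=(1+u)t,\qquad \hat r=\operatorname{Tr}TG=(1+\tilde u)r,\qquad k_T=\operatorname{Tr}bG,\qquad k_R=\operatorname{Tr}\tilde b\tilde G .$$

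For Hermitian $W$ ($M\times M$) and $Z$ ($N\times N$), let $D$ denote differentiation along the real vector field $\dot H=ZKW/(2\kappa)$. Then
$$D\mathcal G=\frac{\mathcal G(W\mathcal GZ+Z\mathcal GW)\mathcal G}{2\kappa}=\frac1{2\kappa}\,\partial_x\partial_y(\mathcal G^{-1}+xW+yZ)^{-1}\Big|_{x=y=0}.\tag{10}$$
A variation of $H$ changes $K$ by $\tilde G\,\delta H\,G-K\,\delta H^*K$. Gaussian integration by parts therefore gives, for bounded Lipschitz $f$,
$$\mathbb E[\xi f]=\mathbb E[Df],\qquad \kappa\xi=\operatorname{Re}\operatorname{Tr}(H^*R^{-1}ZKWT^{-1})-\operatorname{Tr}(Z\tilde G)\operatorname{Tr}(WG).\tag{11}$$

Let $\mathcal LB=\int_0^\infty e^{-xb^{-1}/2}Be^{-xb^{-1}/2}dx$. This is the solution $W$ of $Wb^{-1}+b^{-1}W=2B$. It satisfies $-b\preceq\mathcal LB\preceq b$ and $\operatorname{Tr}(b^j\mathcal LB)=\operatorname{Tr}(b^{j+1}B)$.

Put $T_\kappa=\kappa T/r$ and $R_\kappa=\kappa R/t$. Using $(tT)^{-1}=b^{-1}-1$ and $Y_1=d-n$, we obtain three cases of (11):
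$$\begin{aligned}(W,Z)&=(\mathcal LB,R_\kappa):&\xi_B&=-Y_B-u\operatorname{Tr}(G\,\mathcal LB),\\(W,Z)&=(T_\kappa,\tilde b):&\tilde\xi&=-Y_1-\tilde u\,k_R,\\(W,Z)&=(T_\kappa,R_\kappa):&\xi_*&=\kappa\big[n/d-(1+u)(1+\tilde u)\big].\end{aligned}\tag{12}$$
In particular, $\mathbb E\xi_*=0$ shows that every Kronecker channel satisfies
$$\mathbb E\,\hat t\hat r=\mathbb E\,n.\tag{13}$$

Call a pair *admissible* if it is $(T_\kappa,R_\kappa)$, or $(W,R_\kappa)$ with $-b\preceq W\preceq b$, or $(T_\kappa,Z)$ with $-\tilde b\preceq Z\preceq\tilde b$.

### B. Perturbed channels

Fix an admissible pair and small $x,y\ge0$. With $F=(1+xW)^{-1/2}$, the matrix $(1+yZ)^{-1/2}HF$ is again a Kronecker channel. Mark its quantities with primes. The upper block of $(\mathcal G^{-1}+xW+yZ)^{-1}$ is $G(x,y)=FG'F$. Its deterministic counterpart is
$$\bar G(x,y)=Fa'F=(1+xW+t'T)^{-1}.$$

**Lemma 1.** *There is an absolute $x_0>0$ such that $t'/t$, $r'/r$ and $\kappa'/\kappa$ lie in $[1/2,2]$ for $x,y\in[0,x_0]$. Moreover, $\kappa^{-1}\operatorname{Tr}B(\bar G(x,y)-a)$ extends analytically to $|x|,|y|\le x_0$, with an absolute bound.*

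*Proof.* The matrix $E=a^{1/2}Wa^{1/2}$ has $\|E\|\le2$ and $\|E\|_1\le\kappa$. For complex $|x|,|\lambda|\le1/8$, define
$$\Psi(x,\lambda)=a^{1/2}(1+\lambda b+xE)^{-1}a^{1/2},\qquad\phi(x,\lambda)=(1+\lambda)\operatorname{Tr}b(1+\lambda b+xE)^{-1}.$$
Removing $xE$ by the resolvent identity shows that $\|\Psi-a\|_1=O(\kappa)$ and $\phi=d+O(\kappa)$. Define $\tilde\phi(y,\tilde\lambda)$ by symmetry.

With $t'=(1+\lambda)t$ and $r'=(1+\tilde\lambda)r$, we have $\bar G=\Psi$, and (1) becomes
$$(\phi-\tilde\phi)/\kappa=0,\qquad(1+\lambda)(1+\tilde\lambda)-\phi/d=0 .$$
The left sides are analytic and uniformly bounded on a fixed polydisc. Their Jacobian determinant in $(\lambda,\tilde\lambda)$ at the origin is $\Delta/\kappa\ge1/2$. The implicit function theorem gives analytic solutions $\lambda,\tilde\lambda=O(|x|+|y|)$ on a polydisc of absolute radius. Finally, Cauchy's estimates give
$$\kappa'=(1+\lambda)\partial_\lambda\phi+(1+\tilde\lambda)\partial_{\tilde\lambda}\tilde\phi=\kappa\big(1+O(|x|+|y|)\big).\qquad∎$$

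### C. A substitute for bounded correlation

Let $\Omega_0=\operatorname{diag}(T_\kappa,R_\kappa)$, $\Omega=1+\Omega_0$ and
$$\Theta=\|\Omega^{1/2}\mathcal G\Omega^{1/2}\|+\kappa^{-1/2}\|\Omega_0^{1/2}\mathcal G\Omega^{1/2}\|_F .$$
We write $\psi(x)=\min(\max(x,0),1)$.

**Lemma 2.** *If $\kappa\to\infty$, then $\Theta=O_P(1)$.*

*Proof. Step 1: an inequality for every channel.* For $\tau>0$, put
$$b_\tau=\tau T(1+\tau T)^{-1},\qquad\phi_T(\tau)=\operatorname{Tr}b_\tau,\qquad w=\hat t/\tau,\qquad z=\phi_T(\tau)-n.$$
For the field $\dot H=RKb_\tau/(2\tau)$, formula (11) gives $\xi=-z-(w-1)\operatorname{Tr}b_\tau G$. Since $KK^*\preceq\tilde G$, we have $|Dz|\le w$ and $|Dw|\le w^2$. Also $\operatorname{Tr}b_\tau G\ge\max(z,0)$.

Apply (11) to $f=\psi(w-1)\psi(z)/w$ and to $f=\psi(2-2w)\psi(-z)$. On the first support $-\xi\ge wz$, and on the second $\xi\ge-z$. In both cases $|Df|\le3$. So for every $\delta>0$,
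$$\mathbb P(w\ge2,\ z\ge\delta)\le3/\delta,\qquad\mathbb P(w\le\tfrac12,\ z\le-\delta)\le3/\delta.\tag{14}$$

*Step 2: traces.* Work in the eigenbases of $T$ and $R$. Choose a set $J$ of columns with $m:=\sum_{k\in J}b_k\in[\kappa/16,\kappa/8]$. In this step and the next, primes denote the channel with these columns deleted.

Directly from the definitions, $\phi_T(2t)\ge d+\kappa_T/2$ and $\phi_R(r/2)\le d-\kappa_R/2$. Hence
$$\phi_{T'}(2t)-\phi_R(r/2)\ge\kappa/2-2m\ge\kappa/4 .$$
So either $n'\le\phi_{T'}(2t)-\kappa/8$ or $n'\ge\phi_R(r/2)+\kappa/8$. By (14) and its mirror image,
$$\mathbb P(\hat t'\ge4t,\ \hat r'\le r/4)=O(1/\kappa).$$

We also have $\mathbb En'\le8d$. Indeed, there are at most $4d$ strong rows and columns, and deleting one lowers $n'$ by at most one. The remaining matrix has mean squared Frobenius norm at most $(2d/t)(2d/r)=4d$.

By (13) and Markov's inequality, $\mathbb P(\hat t'>Lt)\le32/L+O(1/\kappa)$ for $L\ge4$.

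*Step 3: operator norms.* Let $Q=R^{1/2}\tilde GR^{1/2}=(R^{-1}+XTX^*)^{-1}$. With $x_k$ the columns of $X$,
$$Q^{-1}\succeq Q'^{-1}+t^{-1}\sum_{k\in J}b_kx_kx_k^* .$$
Condition on $Q'$ with $\operatorname{Tr}Q'=\hat t'\le Lt$. Let $\mathcal S$ be the set of unit vectors $y$ with $y^*Q'^{-1}y\le\varepsilon m/t$, where $\varepsilon\le1/8$.

We use Gordon's min–max inequality [13], in the form of [14, Thm. 3]. For compact sets $\mathcal S,\mathcal U$, a real standard Gaussian matrix $\Gamma$ and independent standard Gaussian vectors $g,g'$, it states that
$$\mathbb P\Big(\min_{y\in\mathcal S}\max_{v\in\mathcal U}v^{\mathsf T}\Gamma y<\theta\Big)\le2\,\mathbb P\Big(\min_{y\in\mathcal S}\max_{v\in\mathcal U}\big[\,|y|\,g^{\mathsf T}v+|v|\,g'^{\mathsf T}y\,\big]\le\theta\Big).$$
Identify $\mathbb C^N$ with $\mathbb R^{2N}$ and take $(\Gamma y)_k=\sqrt2\operatorname{Re}x_k^*y$ for $k\in J$. Let $\mathcal U$ be the image of the unit ball under $b_J^{1/2}=\operatorname{diag}(b_k^{1/2})_{k\in J}$.

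The min–max on the right is at least $|b_J^{1/2}g|-\max_{\mathcal S}|g'^{\mathsf T}y|$. The square of the first term has mean $m$ and variance at most $2m$. The square of the second has mean at most $2\varepsilon Lm$.

Take $\theta=\sqrt m/2$. With probability $1-O(\varepsilon L+1/\kappa)$, we have $\sum_Jb_k|x_k^*y|^2\ge m/8$ on $\mathcal S$, and hence $Q^{-1}\succeq\varepsilon m/t$. Together with the mirror statement for $P=T^{1/2}GT^{1/2}$, this gives
$$\operatorname{Tr}Q=O_P(t),\quad\|Q\|=O_P(t/\kappa),\quad\operatorname{Tr}P=O_P(r),\quad\|P\|=O_P(r/\kappa).\tag{15}$$

*Step 4: the off-diagonal block.* Let $\Lambda=R^{1/2}KT^{1/2}$ and $\eta=x_0\kappa/t$. By the Woodbury identity, replacing $R^{-1}$ by $R^{-1}+\eta$ changes $P$ into
$$P_\eta=P+\eta\Lambda^*(1+\eta Q)^{-1}\Lambda .$$
This is the perturbation of Lemma 1 with $Z=R_\kappa$ and $(x,y)=(0,x_0)$. So the bounds on $P$ in (15) also hold for $P_\eta$. Since $\Lambda^*\Lambda\preceq(\eta^{-1}+\|Q\|)P_\eta$,
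$$\|\Lambda\|^2=O_P(d/\kappa^2),\qquad\|\Lambda\|_F^2=O_P(d/\kappa).$$

The blocks of $\Omega_0^{1/2}\mathcal G\Omega_0^{1/2}$ are $\kappa P/r$, $\kappa Q/t$, $\kappa\Lambda/\sqrt d$ and $-\kappa\Lambda^*/\sqrt d$. So this matrix has norm $O_P(1)$ and squared Frobenius norm $O_P(\kappa)$. The same holds for $\Omega_0^{1/2}\mathcal G$ and $\mathcal G\Omega_0^{1/2}$, by the formula for $\mathcal G\mathcal G^*$. As $\|\mathcal G\|\le1$, the lemma follows. ∎

### D. Tightness and linearization

In an admissible pair, both matrices lie between $-\Omega$ and $\Omega$, and one lies between $0$ and $\Omega_0$. Taking the adjoint of $\mathcal G$ only changes the signs of its off-diagonal blocks. So in a trace, both factors $\mathcal G$ adjacent to the latter matrix can be bounded by the Frobenius norm in $\Theta$. From (10) we get
$$|D\operatorname{Tr}A\mathcal G|\le\Theta^3\quad\text{for }-\Omega\preceq A\preceq\Omega,\qquad|Du|+|D\tilde u|+|D\Theta|\le C\Theta^3/\kappa.\tag{16}$$
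Also $(1+u)+(1+\tilde u)\le\Theta^2$.

Let $\chi=\psi(L+1-\Theta)$, and let $C_L$ denote constants depending only on $L$. Apply (11) with $f=\chi^2\xi$. It shows that if $|D\xi|\le C_L$ on the support of $\chi$, then
$$\mathbb E\chi^2\xi^2\le C_L,\qquad\text{and hence}\qquad\xi=O_P(1).\tag{17}$$
This applies to $\xi_*$, so $(1+u)(1+\tilde u)=n/d+O_P(1/\kappa)$.

Deterministically,
$$d-n\le k_T\le d(1+\tilde u),\qquad d-n\le k_R\le d(1+u).\tag{18}$$
Considering $n\le d/2$ and $n>d/2$ separately, we find that $(1+u)(1+\tilde u)\ge1/4$ with probability tending to one. Thus $1+u$, $1+\tilde u$ and their reciprocals are all $O_P(1)$.

Taking $B=b$ in (12) gives
$$\xi_b=\kappa_T-\operatorname{Tr}\big[G\,b(1+ub)\big].$$
The trace has mean $\kappa_T$ and lies between $\min(1,1+u)k_T$ and $\max(1,1+u)k_T$. Hence $k_T=O_P(\kappa)$, and likewise $k_R=O_P(\kappa)$.

From now on, add $(k_T+k_R)/\kappa$ to $\Theta$. Lemma 2 and (16) remain true, and (17) now applies to every variable in (12) and to their mirror images. In particular, $\xi_b=O_P(1)$ and its mirror image give $\kappa/(k_T+k_R)=O_P(1)$.

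Eliminating $Y_1$ from $\xi_1$, $\tilde\xi$ and $\xi_*$ yields
$$uk_T-\tilde uk_R=O_P(1),\qquad u\Big(2+\tilde u-\frac{k_T}d\Big)+\tilde u\Big(2+u-\frac{k_R}d\Big)=O_P(1/\kappa).$$
The two brackets are $O_P(1)$, and by (18) they are at least one. Viewed as a linear system with these coefficients, the pair has determinant at least $k_T+k_R$. By Cramer's rule and (12),
$$u,\tilde u=O_P(1/\kappa),\qquad Y_B=O_P(1).\tag{19}$$

Applying (19) to $\mathcal LB$ gives $\operatorname{Tr}(G\mathcal LB)=\operatorname{Tr}Bc+O_P(1)$. Likewise $k_T=\kappa_T+O_P(1)$ and $k_R=\kappa_R+O_P(1)$. Substituting in (12),
$$\tilde\xi-\tilde\nu\xi_1-\frac{\kappa_R}\kappa\xi_*=u\Delta+o_P(1).$$
Therefore
$$-Y_B=\Xi+o_P(1),\qquad\Xi=\xi_B+h\Big(\tilde\xi-\tilde\nu\xi_1-\frac{\kappa_R}\kappa\xi_*\Big).\tag{20}$$
The coefficients are bounded, since $|h|\le2$. Let $D_\Xi$ be the same linear combination of the four derivatives, so that $\mathbb E[\Xi f]=\mathbb E[D_\Xi f]$.

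### E. Identification of the limit

**Lemma 3.** *If $\kappa\to\infty$, then $D_\Xi Y_B=-V(B)+o_P(1)$.*

*Proof.* For an admissible pair, let $g(x,y)=\kappa^{-1}\operatorname{Tr}B\big(G(x,y)-\bar G(x,y)\big)$. By Lemma 1, and by (19) for the perturbed channel, $g(x,y)=o_P(1)$ at each fixed point of $[0,x_0]^2$.

On $\{\Theta\le L\}$, expand $(\mathcal G^{-1}+xW+yZ)^{-1}$ in a Neumann series. A word of degree $j$ containing both $W$ and $Z$ has trace against $B$ at most $\kappa L^{j+1}$ in modulus, as in (16). With Lemma 1, this gives, for small $\varepsilon$,
$$g(\varepsilon,\varepsilon)-g(\varepsilon,0)-g(0,\varepsilon)+g(0,0)=\varepsilon^2\partial_x\partial_yg(0,0)+O(C_L\varepsilon^3).$$
Let $\kappa\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. By (10),
$$DY_B=\frac1{2\kappa}\partial_x\partial_y\operatorname{Tr}B\bar G(0,0)+o_P(1).\tag{21}$$

It remains to compute the deterministic term. Let $\mathcal F(U,\tilde U)$ be the stationary value in $(\lambda,\tilde\lambda)$, near the origin, of
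$$\log\det(b^{-1}+U+\lambda)+\log\det(\tilde b^{-1}+\tilde U+\tilde\lambda)-d(1+\lambda)(1+\tilde\lambda).$$
Write $W^\circ=(tT)^{-1/2}W(tT)^{-1/2}$ and $Z^\circ=(rR)^{-1/2}Z(rR)^{-1/2}$. At $(xW^\circ,yZ^\circ)$, the stationarity conditions are (1) for the perturbed channel. The derivative of $\mathcal F$ there in the direction $(B^\circ,0)$ is $\operatorname{Tr}B\bar G$.

So the mixed derivative in (21) equals $\mathcal B(W^\circ,Z^\circ)$, where $\mathcal B(U,\tilde U)$ is the third derivative of $\mathcal F$ at the origin in the directions $(B^\circ,0)$, $(U,0)$ and $(0,\tilde U)$.

By stationarity, this third derivative depends only on the first-order changes $(e_i,f_i)$ of $(U+\lambda,\tilde U+\tilde\lambda)$ in the three directions. It equals
$$2\operatorname{Re}\operatorname{Tr}(be_1be_2be_3)+2\operatorname{Re}\operatorname{Tr}(\tilde bf_1\tilde bf_2\tilde bf_3).\tag{22}$$
Linearizing the stationarity conditions, the direction $(U,0)$ produces the change $(U+\tilde\nu h_U,\,-h_U)$, where $h_U=\operatorname{Tr}(b^2U)/\Delta$. For $U=B^\circ$, call this change $(e,f)$. Then $beb=p$ and $\tilde bf\tilde b=q$.

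We have $T_\kappa^\circ=\kappa/d$, $R_\kappa^\circ=\kappa/d$, $b^\circ=1-b$ and $\tilde b^\circ=1-\tilde b$. When the four terms of (20) are added, the multiples of $\mathcal B(1,1)$ cancel. What remains is
$$D_\Xi Y_B=\frac{\mathcal B(\mathcal Le,1)+\mathcal B(1,f\tilde b)}{2d}+o_P(1).$$

The directions $(\mathcal Le,0)$ and $(0,1)$ produce the changes $(\mathcal Le+\tilde\nu A_1/\Delta,\,-A_1/\Delta)$ and $\frac d\Delta(-\tilde\nu,1)$. Since $b\,\mathcal Le+\mathcal Le\,b=2p$, formula (22) gives
$$-\frac{\mathcal B(\mathcal Le,1)}{2d}=\frac{\tilde\nu\operatorname{Tr}p^2}\Delta+\frac{\tilde\nu^2A_1^2+A_1A_2}{\Delta^2}.$$
Adding the mirror image and using $\Delta/d+\nu\tilde\nu=1$ gives (2). ∎

*Proof of the Proposition.* By (3) and (19), every subsequence has a further subsequence along which $V(B)\to v$ and $-Y_B\Rightarrow S$. For smooth, compactly supported $\varphi$, (11) and (16) give
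$$\mathbb E\big[\Xi\chi^2\varphi(-Y_B)\big]=-\mathbb E\big[\chi^2\varphi'(-Y_B)\,D_\Xi Y_B\big]+O(C_L/\kappa).$$
For fixed $L$, the variable $\chi\Xi$ is bounded in $L^2$ and $\chi D_\Xi Y_B$ is uniformly bounded. We may therefore substitute (20) and Lemma 3 inside the expectations.

Letting $\kappa\to\infty$ and then $L\to\infty$ gives $\mathbb E[S\varphi(S)]=v\,\mathbb E\varphi'(S)$. This is Stein's equation. It forces $v\ge0$ and $S\sim\mathcal N(0,v)$. ∎

Replacing $(T,R,B)$ by $j$ diagonal copies of $(T,R/j,B)$ multiplies $\kappa$ by $j$ and leaves $V(B)$ unchanged. The last argument therefore also shows that $V(B)\ge0$ for every channel, so $\sigma$ is always well defined.

## References

[1] A. L. Moustakas, K. R. Kumar and G. Caire, "Performance of MMSE MIMO receivers: A large N analysis for correlated channels," arXiv:0902.3593, 2009.

[2] K. R. Kumar, G. Caire and A. L. Moustakas, "Asymptotic performance of linear receivers in MIMO fading channels," arXiv:0810.0883.

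[3] G. M. Pan, M. H. Guo and W. Zhou, "Asymptotic distributions of the signal-to-interference ratios of LMMSE detection in multiuser communications," *Ann. Appl. Probab.*, vol. 17, 2007.

[4] C. Artigue and P. Loubaton, "On the precoder design of flat fading MIMO systems equipped with MMSE receivers: A large system approach," arXiv:0911.0351.

[5] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur, "A new approach for mutual information analysis of large dimensional multi-antenna channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] Z. D. Bai, H. Q. Li and G. M. Pan, "Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices," *Bernoulli*, vol. 25, 2019.

[7] J. Ren, X. Han, Q. Yang and Y. Chen, "Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions," arXiv:2612.01336, 2026.

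[8] Y. Li, K. Schnelli and Y. Xu, "Central limit theorem for mesoscopic eigenvalue statistics of deformed Wigner matrices and sample covariance matrices," arXiv:1909.12821.

[9] P. W. Brouwer and C. W. J. Beenakker, "Diagrammatic method of integration over the unitary group, with applications to quantum transport in mesoscopic systems," *J. Math. Phys.*, vol. 37, 1996.

[10] S. J. Szarek, "Condition numbers of random matrices," *J. Complexity*, vol. 7, 1991.

[11] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*, Princeton Univ. Press, 1981.

[12] P. J. Forrester, "The spectrum edge of random matrix ensembles," *Nucl. Phys. B*, vol. 402, 1993.

[13] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.*, vol. 1317, 1988.

[14] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," *Proc. COLT*, 2015.
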